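# Exact Limits on the Gain from Mixing and Scheduling Rules with Similar Steady States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rules-based controller for a stream mining system compares its pure rules by their steady states. However, those steady states do not determine what happens when the rules are combined. In this paper, we find the worst case for $M$-state systems with irreducible pure rules and nonnegative utilities. Suppose that no pure rule changes any ratio of steady state probabilities by more than a factor $e^{\delta}$ relative to a reference rule. A fixed mixed rule can then multiply the reference utility by at most $e^{(M-1)\delta}$. For lazy rules, a schedule fixed in advance can multiply it by at most $e^{(2^{M-1}-1)\delta}$. Both constants are optimal when the number of rules is unrestricted. Furthermore, for even $M\ge 8$, two lazy rules already allow the exponent $2^{M/2-4}$, although their steady states are proportional outside a single state. These schedules use very rare states and long periods. We also characterize all steady states that a mixed rule can have, given those of the pure rules.

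## 1. Introduction

Stream mining systems must be reconfigured as their data change. Foo and van der Schaar [1] do this with *rules*, which assign a reconfiguration algorithm to each of $M$ system states. Their SPERO procedure estimates the steady state of each pure rule and reinforces the best one. Its justification is that the steady state of a mixed rule is the corresponding average of the pure steady states, so that mixing cannot help [1, Lemma 1 and Proposition 1].

Nevertheless, this averaging property fails when the rule is redrawn in every interval (see Example 1). The failure is a form of Parrondo's paradox and is not new. What remains to be determined is how much of the guarantee can be recovered. If all pure rules have the same steady state, then every mixture and every schedule preserves it. One may therefore hope that rules with nearly equal steady states are not worth combining.

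In this paper, we determine exactly how close the steady states must be. We assume irreducible pure rules and nonnegative utilities. We say that the rules have *spread* at most $\delta$ if each changes every ratio of steady state probabilities by at most a factor $e^\delta$ relative to a reference rule $R_1$. The transition matrices need not be close. The main results are as follows.

*(i) Mixed Rules.* We give a necessary and sufficient condition for a distribution to be the steady state of a mixed rule under some dynamics with prescribed pure steady states. It implies that mixing amplifies the spread by at most $M-1$.

*(ii) Schedules.* Suppose that the rules are lazy, that is, they keep the current state with probability at least $1/2$. A schedule that does not observe the state then amplifies the spread by at most $2^{M-1}-1$. Periodic schedules of $M(M-1)+1$ rules approach this value for every $M\ge2$ and $\delta>0$. This is our main result.

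*(iii) Two Rules.* For even $M\ge8$, we construct two lazy rules that a schedule amplifies by $2^{M/2-4}$, while no mixed rule amplifies their spread at all.

Table 1 summarizes the exact values. Since no pure rule exceeds the reference utility by more than a factor $e^\delta$, the table also gives the worst-case gain over the *best* pure rule to within that factor.

**Table 1:** Supremum of the utility divided by that of $R_1$, over systems with $M\ge 2$ states, any number of irreducible rules, and spread at most $\delta$.

| Way of using the rules | Supremum |
|---|---|
| One pure rule | $e^{\delta}$ |
| Mixed rule | $e^{(M-1)\delta}$ |
| Schedule of lazy rules, fixed in advance | $e^{(2^{M-1}-1)\delta}$ |
| Evolved (state-dependent) rule | $\infty$ |

Section 2 reviews related work, and Section 3 gives the model. Sections 4 and 5 treat mixed rules and schedules. Section 6 reduces the number of rules to two, and Section 7 concludes.

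## 2. Review of Existing Works

*2.1. Gains from Combining Rules.* When every map from states to algorithms is available, a pure rule is optimal [2]. For restricted sets of rules, randomization and alternation are known to help [3–5]. Ethier and Lee [6] show that the profit rate in suitably chosen Parrondo games can approach its absolute maximum. Our question is how large the gain can be when the steady states of the components are prescribed or close.

*2.2. Perturbation and Stability of Markov Chains.* O'Cinneide [7] proved that entrywise relative errors $\delta$ in a transition matrix change its steady state by a factor $e^{O(M\delta)}$. This result underlies the efficiency bound in [1] and is refined in [8]. It requires close transition matrices and does not cover schedules.

The closest earlier work is that of Saloff-Coste and Zúñiga [9, 10], who ask when a time-inhomogeneous chain remains comparable to a fixed distribution. They give examples in which alternating two kernels with comparable steady states causes a distortion exponential in $M$. We show that the worst distortion for lazy kernels is doubly exponential, and we find the exact upper constant.

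Wojewódka-Ściążko, Puchała, and Korzekwa [11] study the distributions reachable by stochastic maps that each fix one of two thermal states. They solve the two-state case and give bounds in general. Their maps need not be lazy and may be chosen anew at every step. To our knowledge, Propositions 1 and 3–5 below are new.

*2.3. Techniques.* Our upper bound for schedules uses the concave-curve method of Lovász and Simonovits [12], in the evolving-set form of Morris and Peres [13]. The added ingredient is a curve that bends at every subset sum of the reference distribution. Our lower bound is analogous to multiphase charge pumps, in which each additional capacitor doubles the voltage [14].

## 3. Background on Rules and Their Steady States

*3.1. Pure Rules, Mixed Rules, and Schedules.* The state space is $\mathcal S=\{1,\dots,M\}$, with $M\ge2$. Each pure rule $R_h$, $h=1,\dots,H$, has a row-stochastic transition matrix $P_h$. Any list of stochastic matrices occurs in the model of [1], by giving each rule its own algorithm.

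Throughout, each $P_h$ is irreducible, with steady state row vector $\pi_h>0$. We write $\pi=\pi_1$. The state utilities form a nonzero column vector $q\ge0$, and $Q(R_h)=\pi_hq$.

As in [1, Definition 2], a *mixed rule* is a probability vector $r$, with transition matrix $P(r)=\sum_h r_hP_h$. Its utility is $pq$, where $p$ is the steady state of $P(r)$.

*Definition 1.* A *schedule* is a sequence of mixed rules $r_0,r_1,\dots$ fixed in advance. It produces distributions $p_{t+1}=p_tP(r_t)$, and its utility is $\limsup_T T^{-1}\sum_{t<T}p_tq$. It is *pure* if every $r_t$ selects a single rule. The system is *lazy* if $P_h(i,i)\ge1/2$ for all $h$ and $i$.

*Definition 2.* Let $\delta>0$ and $\kappa=e^\delta$. The system has *spread at most $\delta$* if
$$
\frac{\pi_h(j)}{\pi_h(i)}\le\kappa\,\frac{\pi(j)}{\pi(i)}\qquad\text{for all }h,i,j. \tag{1}
$$

Some $i$ has $\pi_h(i)\le\pi(i)$, so (1) gives $\pi_h\le\kappa\pi$. Multiplying the weight of one rare state by $\kappa$ shows that this is sharp, which gives the first row of Table 1.

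Our constructions use the following regularization. If a stochastic matrix $K$ is reversible with respect to a positive distribution $\nu$, and $0<\zeta<1$, then
$$
\tfrac12\big[I+(1-\zeta)K+\zeta\mathbf 1\nu\big] \tag{2}
$$
is lazy, irreducible, and reversible, with steady state $\nu$.

*3.2. Two Preliminary Examples.*

*Example 1 (a mixed rule beats both pure rules).* Let $M=3$ and $q=(0,\frac12,1)^T$. Give the transitions $1\to2$, $2\to1$, $2\to3$, $3\to2$ the probabilities $(1,1,5,5)/20$ under $R_1$ and $(8,2,1,4)/20$ under $R_2$. Otherwise the state is kept.

Then $\pi_1\propto(1,1,1)$ and $\pi_2\propto(1,4,1)$, so both utilities equal $1/2$. The equal mixture has steady state proportional to $(1,3,2)$ and utility $7/12$.

The proof of [1, Lemma 1] replaces $(\sum_h r_hP_h)^t$ by $\sum_h r_hP_h^t$. The latter describes drawing one rule and keeping it forever.

*Example 2 (evolved rules admit no bound).* An evolved rule [1, Section 5.1] may follow different pure rules in different states. Let $P_h=(1-\zeta_h)I+\zeta_h\mathbf1\pi$ for $h=1,2$, with $\zeta_1=1/2$, and let $q$ be the indicator of state $M$. The two steady states coincide.

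Now follow $R_2$ in state $M$ and $R_1$ elsewhere. The utility tends to $1$ as $\zeta_2\to0$, whereas $Q(R_1)=\pi(M)$ can be arbitrarily small.

## 4. Limits for Mixed Rules

*4.1. The Attainable Steady States.* Fix positive distributions $\pi_1,\dots,\pi_H$ and a positive candidate distribution $p$. Put $f_h(i)=p(i)/\pi_h(i)$. For a nonempty proper subset $A$ of $\mathcal S$, let
$$
g_h(A)=\min_{i\in A}f_h(i)-\max_{j\notin A}f_h(j).
$$

*Definition 3.* The set $A$ is *overloaded* if $g_h(A)\ge0$ for every $h$, with strict inequality for at least one $h$.

**Proposition 1.** *Fix a mixed rule $r$ with all $r_h>0$. There are irreducible matrices $P_h$ with steady states $\pi_h$ such that $pP(r)=p$ if and only if no set is overloaded. In that case the matrices can be chosen lazy and reversible.*

*Proof.* Suppose that the matrices exist. At its own steady state, $P_h$ carries equal flows $F_h(A)>0$ into and out of $A$. At $p$, its net flow out of $A$ is therefore
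$$
\sum_{i\in A,\,j\notin A}\big[f_h(i)\pi_h(i)P_h(i,j)-f_h(j)\pi_h(j)P_h(j,i)\big]\ \ge\ g_h(A)F_h(A).
$$
The $r$-weighted sum of these net flows is zero, so $A$ is not overloaded.

Conversely, suppose that no set is overloaded. Draw an arc $i\to j$ with label $h$ whenever $f_h(i)>f_h(j)$. For each labeled arc that lies on a directed cycle, choose one such cycle and send a unit flow around it. The sum is a circulation $\varphi$, positive on every arc that lies on a cycle.

Define symmetric conductances for $i\ne j$ by
$$
c_h(i,j)=c_h(j,i)=
\begin{cases}
\dfrac{\varphi(i\to j,h)}{f_h(i)-f_h(j)}, & f_h(i)>f_h(j),\\[2mm]
1, & f_h(i)=f_h(j).
\end{cases}
$$
Set $P_h(i,j)=\zeta c_h(i,j)/(r_h\pi_h(i))$ for $i\ne j$, and put the remaining probability on the diagonal. For small $\zeta>0$, this matrix is lazy and reversible with respect to $\pi_h$. Moreover,
$$
r_h\big[p(i)P_h(i,j)-p(j)P_h(j,i)\big]=\zeta c_h(i,j)\big[f_h(i)-f_h(j)\big].
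$$
The net flows thus form the circulation $\zeta\varphi$, and $pP(r)=p$.

It remains to check that each $P_h$ is irreducible. States with equal values of $f_h$ are adjacent, so it suffices to connect consecutive values $v>v'$.

Let $A=\{f_h\ge v\}$. Since $g_h(A)>0$ and $A$ is not overloaded, some $g_k(A)$ is negative. Hence there is an arc $x\to y$ with $x\notin A$ and $y\in A$. Choose $j$ with $f_h(j)=v'$, taking $j=x$ if possible. Choose $i$ with $f_h(i)=v$, taking $i=y$ if possible. After trivial steps are omitted, $i\to j\to x\to y\to i$ is a cycle whose first arc has label $h$. Therefore $c_h(i,j)>0$. □

*4.2. The Largest Gain.* Let $\rho(x,y)=\max_h\pi_h(y)/\pi_h(x)$.

**Corollary 1.** *Let $i\ne j$. Over all irreducible dynamics with steady states $\pi_1,\dots,\pi_H$ and all mixed rules, the steady state $p$ satisfies*
$$
\sup\frac{p(j)}{p(i)}=\max\prod_{k=1}^{M-1}\rho(x_k,x_{k+1}), \tag{3}
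$$
*where the maximum is over orderings $x_1=i,x_2,\dots,x_M=j$ of the states.*

*Proof.* Apply Proposition 1 to the rules with $r_h>0$. Every nonempty proper set $A$ has some $g_h(A)\le0$, so there are $x\notin A$ and $y\in A$ with $p(y)\le\rho(x,y)p(x)$. The directed graph of pairs satisfying this inequality is thus strongly connected.

Multiply the inequalities along a simple path from $i$ to $j$. Since $\rho(x,z)\le\rho(x,y)\rho(y,z)$, inserting the missing states cannot decrease the product. This proves the upper bound.

For the converse, take a maximizing ordering, and assign each consecutive pair to a rule attaining its value of $\rho$. For each pair $\{x,y\}$ assigned to $h$, set $K_h(x,y)=\pi_h(y)$ and $K_h(y,x)=\pi_h(x)$. Put the remaining probability on the diagonal, apply (2), and mix uniformly.

At $\zeta=0$, the mixture is an irreducible birth-and-death chain, and detailed balance gives the ratio in (3). Its steady state is continuous as $\zeta\to0$. □

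**Proposition 2.** *If the spread is at most $\delta$, every mixed rule has utility at most $e^{(M-1)\delta}Q(R_1)$. The constant cannot be reduced, even for lazy reversible systems with $M$ rules.*

*Proof.* Choose $i$ with $p(i)\le\pi(i)$. By (1) and (3), $p(j)\le\kappa^{M-1}\pi(j)$ for every $j$.

For sharpness, let $\pi\propto(1,\varepsilon,\dots,\varepsilon)$. For $h=2,\dots,M$, obtain $\pi_h$ by multiplying entry $h$ by $\kappa$ and normalizing. The construction in Corollary 1, with the ordering $1,\dots,M$, approaches
$$
p\propto(1,\kappa\varepsilon,\dots,\kappa^{M-1}\varepsilon).
$$
Let $q$ be the indicator of state $M$, and let $\varepsilon\to0$. □

## 5. Limits for Schedules

*5.1. An Upper Bound from Subset Sums.* A schedule has no balance equations. We replace them with a set of distributions that no rule can leave.

**Lemma 1.** *Consider a lazy system with spread at most $\delta$. Let $\Phi:[0,1]\to[0,1]$ be concave and increasing, with $\Phi(0)=0$ and $\Phi(1)=1$. Suppose that each nonempty proper set $A$ has a number $s_A\ge0$ such that, whenever $C\subseteq A\subseteq B$,*
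$$
\begin{aligned}
\Phi(\pi(B))-\Phi(\pi(A))&\le s_A\,\pi(B\setminus A),\\
\Phi(\pi(A))-\Phi(\pi(C))&\ge\kappa s_A\,\pi(A\setminus C).
\end{aligned} \tag{4}
$$
*Then every schedule, from every initial distribution, satisfies $\limsup_t p_t(A)\le\Phi(\pi(A))$ for all $A$.*

*Proof.* Let $\mathcal C$ be the convex set of distributions $p$ with $p(A)\le\Phi(\pi(A))$ for all $A$. It contains $\pi$, since $\Phi(a)\ge a$. We first show that each $P_h$ preserves $\mathcal C$.

Fix a nonempty proper set $A$. Let $U$ be uniform on $(0,1)$, and put $A'=\{x:P_h(x,A)>U\}$. For every distribution $p$,
$$
(pP_h)(A)=E\,p(A'). \tag{5}
$$
By laziness, $A'\supseteq A$ when $U<1/2$, and $A'\subseteq A$ when $U>1/2$.

Taking $p=\pi_h$ in (5) gives $E\,\pi_h(A'\setminus A)=E\,\pi_h(A\setminus A')$. By (1), the largest and smallest values of $\pi_h/\pi$ differ by a factor of at most $\kappa$. Hence
$$
E\,\pi(A'\setminus A)\le\kappa\,E\,\pi(A\setminus A').
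$$
For $p\in\mathcal C$, we obtain from (4) and (5)
$$
\begin{aligned}
(pP_h)(A)&\le E\,\Phi(\pi(A'))\\
&\le\Phi(\pi(A))+s_A\big[E\,\pi(A'\setminus A)-\kappa E\,\pi(A\setminus A')\big]\\
&\le\Phi(\pi(A)).
\end{aligned}
$$
By convexity, every schedule started at $\pi$ remains in $\mathcal C$.

Finally, the initial distribution is forgotten. A lazy irreducible matrix strictly enlarges every nonempty proper support, so each product of $M-1$ of the matrices $P_h$ is positive. Each $P(r)$ dominates some $P_h/H$. Consequently, products over $M-1$ consecutive intervals have entries bounded below by a positive constant independent of the schedule. They therefore contract total variation uniformly. □

**Proposition 3.** *Consider a lazy system with spread at most $\delta$. Let $N$ be the number of distinct values of $\pi(A)$, $A\subseteq\mathcal S$, and let $\pi_{\min}=\min_i\pi(i)$. For every schedule and state $i$,*
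$$
\limsup_{t\to\infty}\frac{p_t(i)}{\pi(i)}\le\min\Big\{e^{(N/2-1)\delta},\ 1+\frac{\delta}{\pi_{\min}}\Big\}. \tag{6}
$$
*In particular, every schedule has utility at most $e^{(2^{M-1}-1)\delta}Q(R_1)$.*

*Proof.* Since $\Phi(a)\le\Phi'(0)a$, it suffices to find two curves satisfying (4) with suitable initial slopes.

Let $n(a)$ count the distinct subset sums in $(0,a)$, and define
$$
\Phi(a)=\frac1Z\int_0^a\kappa^{-n(b)}\,db,\qquad Z=\int_0^1\kappa^{-n(b)}\,db.
$$
This function is concave, and its slope falls by the factor $\kappa$ at each subset sum in $(0,1)$. Hence (4) holds with $s_A$ equal to the right derivative at $\pi(A)$.

The subset sums are symmetric under $a\mapsto1-a$. Thus $n(a)+n(1-a)=N-2$ for almost every $a$, and $\int_0^1n=N/2-1$. Jensen's inequality gives
$$
\Phi'(0)=1/Z\le\kappa^{N/2-1}.
$$

For the second bound, let $\gamma=\delta/\pi_{\min}$ and $\Phi(a)=(1-e^{-\gamma a})/(1-e^{-\gamma})$. For $a=\pi(A)$, let $s_A$ be the secant slope on $[a,a+\pi_{\min}]$. The secant slope on $[a-\pi_{\min},a]$ is $\kappa s_A$. Every nonempty set has mass at least $\pi_{\min}$, so concavity gives (4). Here $\Phi'(0)=\gamma/(1-e^{-\gamma})\le1+\gamma$.

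The last assertion follows from $N\le2^M$ and $q\ge0$. □

Note that a uniform reference has $N=M+1$, so its exponent is only linear in $M$. The second bound in (6) shows that turning an exponentially small spread into a constant gain requires exponentially rare states.

Laziness cannot simply be dropped from (6). Let $P_1$ swap two states. Let $P_2$ send state 1 to state 2 surely, and state 2 to state 1 with probability $1/\kappa$. The spread is $\delta$, and $P_2P_1$ divides $p(2)$ by $\kappa$. Alternation therefore gives $\limsup_t p_t(1)/\pi(1)=2$, however small $\delta$ is.

*5.2. Doubling the Exponent with One Additional State.* We now construct schedules that approach the bound. The idea is that one rare state can carry probability between every pair of more common states, serving one pair at a time.

*Definition 4.* Let $V$ be a finite set with positive weights $w$, and let $i\neq j$. The *move* $E^\lambda_{ij}$, of *strength* $\lambda>0$, is the following stochastic matrix. Rows $i$ and $j$ both equal the distribution on $\{i,j\}$ proportional to $(w_i,\lambda w_j)$. All other rows are those of the identity.

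A *word* is a nonempty finite product of moves. A stochastic matrix $W$ *delivers more than $\theta$ to $s$* if $W(x,s)>\theta$ for every starting state $x$.

Moves are idempotent, and $E^1_{ij}=E^1_{ji}$.

**Lemma 2.** *Suppose that a word $W$ on $V$ delivers more than $\theta$ to $s$. For each of its moves, choose a factorization $\lambda\lambda'$ of its strength. Add a state $c$, make the replacements*
$$
E^{\lambda\lambda'}_{ij}\ \longrightarrow\ \big(E^\lambda_{ic}E^{\lambda'}_{cj}\big)^n, \tag{7}
$$
*and put a copy of one of the new moves in front. For every sufficiently small $w_c$, and then every sufficiently large $n$, the resulting word on $V\cup\{c\}$ delivers more than $\theta$ to $s$.*

*Proof.* On $\{i,c,j\}$, both moves on the right of (7) preserve the vector $(w_i,\lambda w_c,\lambda\lambda'w_j)$. Their product has a positive column $c$. Its powers on these three states therefore converge to the matrix whose rows all equal the normalized vector.

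Replace each power by this limit, and let $w_c\to0$. The rows indexed by $V$ converge to those of $E^{\lambda\lambda'}_{ij}$. Also, the leading move leaves vanishing probability at $c$, from every starting state. Hence the smallest entry of column $s$ of the product has lower limit at least $\min_{x\in V}W(x,s)>\theta$.

The strict inequality thus holds for small $w_c$. For each such $w_c$, it persists for large finite $n$. □

**Proposition 4.** *Let $M\ge2$, $\delta>0$, and $0<\eta<1$. There is a lazy reversible system with $M$ states, $M(M-1)+1$ rules, and spread at most $\delta$, in which a periodic pure schedule has utility greater than*
$$
(1-\eta)\,e^{(2^{M-1}-1)\delta}\,Q(R_1).
$$

*Proof.* For $2\le m\le M$, put $\lambda_m=\kappa^{2^{M-m}}$ and $\Lambda_m=\lambda_2\cdots\lambda_m$. Then
$$
\lambda_m=\lambda_{m+1}^2\quad(m<M),\qquad \lambda_M=\kappa,\qquad \Lambda_M=\kappa^{2^{M-1}-1}.
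$$

We construct weights $w_1=1,w_2,\dots,w_m$ and a word on $\{1,\dots,m\}$ by induction on $m$. All its moves will have strength $\lambda_m$, and it will deliver more than $(1-\eta)\Lambda_mw_m$ to state $m$.

For $m=2$, the move $E^{\lambda_2}_{12}$ puts probability $\lambda_2w_2/(1+\lambda_2w_2)$ on state 2. This suffices when $w_2$ is small.

Given the word for $m<M$, choose $\theta>(1-\eta)\Lambda_mw_m$ such that it still delivers more than $\theta$. Apply Lemma 2 with $c=m+1$ and $\lambda=\lambda'=\lambda_{m+1}$. Then append $E^{\lambda_{m+1}}_{m,m+1}$. The new word delivers more than
$$
\theta\,\frac{\lambda_{m+1}w_{m+1}}{w_m+\lambda_{m+1}w_{m+1}}
$$
to state $m+1$. For small $w_{m+1}$, this exceeds $(1-\eta)\Lambda_{m+1}w_{m+1}$, which completes the induction.

We next turn the moves into rules. Define $R_1$ by (2), with $K=I$ and $\nu=\pi\propto w$. For each ordered pair $i\ne j$, define a rule by (2) with $K=E^\kappa_{ij}$. For this rule, $\nu$ is obtained from $w$ by multiplying entry $j$ by $\kappa$ and normalizing. The spread is at most $\delta$.

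At $\zeta=0$, playing the rule of a move $E$ for $n$ intervals gives
$$
\big((I+E)/2\big)^n=E+2^{-n}(I-E),
$$
while $R_1$ leaves the state unchanged. Form one period by playing each move of the final word for $n$ intervals, and then playing $R_1$ for $L$ intervals.

For large $n$, there is $\theta>(1-\eta)\Lambda_Mw_M$, independent of $L$, such that state $M$ has probability greater than $\theta$ throughout the last $L$ intervals. This holds whatever the state at the start of the period. Choose $L$ so large that the average over the whole period exceeds $(1-\eta)\Lambda_Mw_M$. The period is finite, so the same holds for small $\zeta>0$.

Let $q$ be the indicator of state $M$. Since $Q(R_1)=w_M/\sum_iw_i\le w_M$, the result follows. □

Propositions 3 and 4 together give the third row of Table 1.

## 6. Extension to Systems with Two Rules

*6.1. Selecting Many Moves with Two Rules.* Proposition 4 uses a separate rule for each move. With two rules, the only available control is when and for how long each is played. Nevertheless, the ratio of their playing times can select any desired move.

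**Lemma 3.** *Let a word on a set $V$ of $m$ states have all strengths equal to $\kappa$, and suppose that it delivers more than $\theta$ to $s$. Then there is a lazy reversible system with two rules and $2m+4$ states, including $V$, with the following properties.*

*(i) On $V$, the steady state $\pi_1$ is proportional to $w$.*

*(ii) The steady state $\pi_2$ is obtained from $\pi_1$ by dividing one entry outside $V$ by $\kappa$ and normalizing.*

*(iii) Under a periodic pure schedule, the long-run average probability of $s$ exceeds $\theta$.*

The proof is in the appendix.

**Proposition 5.** *Let $M\ge8$ be even, and let $\delta,\eta>0$. There is a lazy reversible system with $M$ states, two rules, spread $\delta$, and utilities in $[0,1]$, with the following properties.*

*(i) Both pure rules have utility $1/2$, and their steady states are proportional outside one state.*

*(ii) Every mixed rule has utility at most $1/(1+e^{-\delta})$.*

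*(iii) A periodic pure schedule has utility greater than*
$$
\frac{1}{1+\exp(-2^{M/2-4}\delta)}-\eta.
$$

*Proof.* Write $M=2m+4$ and $\Lambda=\kappa^{2^{m-2}}$. Start with two states of equal weight. The move $E^\Lambda_{12}$ delivers more than $\Lambda/(1+\Lambda)-\eta$ to state 2.

Apply Lemma 2 a total of $m-2$ times, each time taking square roots of all strengths. The result is a word on $m$ states with all strengths equal to $\kappa$, to which we apply Lemma 3.

Assign utility 0 to state 1, utility 1 to state 2, and utility $1/2$ to every other state. Any distribution $p$ then has utility $\frac12+\frac12(p(2)-p(1))$. Both pure steady states give equal mass to states 1 and 2, which proves (i). Part (iii) follows from Lemma 3(iii).

For (ii), the quantity $\rho(x,y)\pi(x)/\pi(y)$, for $x\neq y$, equals $\kappa$ when $x$ is the exceptional state and equals 1 otherwise. An ordering leaves that state at most once, so (3) gives $p(2)\le\kappa p(1)$. Together with $p(1)+p(2)\le1$, this bounds the utility by $\kappa/(1+\kappa)$. □

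*6.2. A Numerical Instance.* Take $M=48$ and $\delta=10^{-5}$ in Proposition 5. The two steady states agree in every state to about one part in $10^5$, and both rules have utility exactly $0.5$. No mixed rule exceeds $0.5000025$. Since $2^{20}\delta>10.48$, a periodic schedule of the same two rules achieves utility above $0.9999$ without observing the state.

## 7. Conclusions

In this paper, we determined how far the steady states of irreducible pure rules constrain their combinations. In the worst case, a mixed rule amplifies their spread by $M-1$, while a schedule of lazy rules amplifies it by $2^{M-1}-1$. Exponential amplification already occurs with two rules. Hence, a spread much smaller than $1/M$ shows that mixing offers little gain, but the same conclusion for schedules requires a spread much smaller than $2^{-M}$, or further information such as a lower bound on $\pi_{\min}$.

Note that our constructions are worst cases with widely separated probabilities and time scales. Our upper bounds also do not cover choices that depend on observed states, including those SPERO makes while learning. Two questions remain open. The first is the exact exponential growth rate for two rules, which our results place between $\sqrt2$ and $2$ per state. The second is how the largest gain depends on the period of the schedule.

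## Appendix

### Proof of Lemma 3

*Step 1 (routing all moves through one state).* Apply Lemma 2 with a new state $v$, replacing each $E^\kappa_{xy}$ by powers of $E^\kappa_{xv}E^1_{vy}$. Apply it again with a new state $u$. This time, replace $E^\kappa_{xv}$ by powers of $E^1_{xu}E^\kappa_{uv}$, and $E^1_{vy}$ by powers of $E^1_{vu}E^1_{uy}$.

We obtain a word on $V'=V\cup\{u,v\}$ that delivers more than $\theta$ to $s$. It uses only the moves $E^1_{ux}$ for $x\in V$, together with $E^1_{uv}$ and $E^\kappa_{uv}$. List them as $E^{\lambda_e}_{u\,j_e}$, $e=1,\dots,m+2$. Exactly one $\lambda_e$ equals $\kappa$, and the others equal 1.

*Step 2 (selecting a move).* Add a state $c_e$ for each $e$, for a total of $2m+4$ states. For $B>1$ and $\varepsilon>0$, define two continuous-time generators whose only nonzero off-diagonal rates are
$$
\begin{aligned}
L_1(u,c_e)&=B^e/w_u, & L_1(c_e,u)&=B^e/\varepsilon,\\
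L_2(j_e,c_e)&=B^{-e}/w_{j_e}, & L_2(c_e,j_e)&=\lambda_eB^{-e}/\varepsilon.
\end{aligned} \tag{A.1}
$$
The generator $L_1$ is reversible for the weights $w$ on $V'$ and $\varepsilon$ on each $c_e$. The generator $L_2$ is reversible for $w$ on $V'$ and $\varepsilon/\lambda_e$ on $c_e$. Let $\pi_1$ and $\pi_2$ be these weights, normalized. They satisfy (i) and (ii).

To select move $d$, consider $G_d=B^{-d}L_1+B^dL_2$. Under $G_d$, the sequence of visited states and the holding times in $V'$ do not depend on $\varepsilon$. The holding times at the states $c_e$ are proportional to $\varepsilon$.

Deleting the latter holding times gives a chain on $V'$, with generator $\bar G_d$. The route through $c_e$ contributes the rates
$$
u\to j_e:\ \frac{\lambda_e}{w_uD_e},\qquad
j_e\to u:\ \frac1{w_{j_e}D_e},\qquad
D_e=B^{e-d}+\lambda_eB^{d-e}. \tag{A.2}
$$
Almost surely, the reduced chain has finitely many deleted visits in any bounded time, and none at a given time $t>0$. Thus, as $\varepsilon\to0$, each row of $e^{tG_d}$ indexed by $V'$ converges to the corresponding row of $e^{t\bar G_d}$. The row of $c_e$ converges to a convex combination of rows $u$ and $j_e$.

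For $e\ne d$ we have $D_e\ge B$, whereas $D_d=1+\lambda_d$. As $B\to\infty$, only route $d$ remains in (A.2). Its equilibrium on $\{u,j_d\}$ is proportional to $(w_u,\lambda_dw_{j_d})$. Hence
$$
\lim_{t\to\infty}\ \lim_{B\to\infty}e^{t\bar G_d}=E^{\lambda_d}_{u\,j_d}.
$$

Replace each move of the word by the corresponding $e^{tG_d}$. Choose $t$ large, then $B$ large, and then $\varepsilon$ small. The product delivers more than $\theta$ to $s$ from all $2m+4$ states.

*Step 3 (returning to discrete time).* By the Lie product formula,
$$
e^{tG_d}=\lim_{n\to\infty}\big(e^{tB^{-d}L_1/n}\,e^{tB^dL_2/n}\big)^n.
$$
Fix $n$ so large that the delivery inequality survives this substitution.

For small $\sigma>0$, the matrix $K_h=I+\sigma L_h$ is stochastic and reversible with respect to $\pi_h$. For every $a>0$,
$$
\big((I+K_h)/2\big)^{\lfloor2a/\sigma\rfloor}\to e^{aL_h}\qquad(\sigma\to0).
$$
Hence, for small $\sigma$, a finite product of the two matrices $(I+K_h)/2$ delivers more than $\theta$ to $s$.

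By (A.1), the state $s\in V$ is absorbing for $K_1$. Append enough copies of $(I+K_1)/2$ that the average probability of $s$ over the whole sequence exceeds $\theta$, from every starting state.

Finally, define the two rules by (2), with $K=K_h$ and $\nu=\pi_h$. The strict inequality persists for small $\zeta>0$. Repeating the sequence proves (iii). □
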